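\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SLDPC}{\textsc{Min-SLDPC}}
\newcommand{\DPC}{\textsc{Min-DPC}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Copt}{C_{\max}^{\mathrm{opt}}}

\title{Short proofs for isomorphic coupled-tasks $(a,a+b,b)$\\ with compatibility constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical coupled-tasks on one processor, subject to a compatibility graph. Each task has two sub-tasks of lengths $a>b>0$, separated by a delay of exactly $a+b$. Simonin, Darties, Giroudeau and K\"onig proved that minimizing the schedule length is $\NP$-hard, that a maximum matching gives a $\frac{3a+2b}{2a+2b}$-approximation, and that the ratio $\frac{1+\sqrt3}{2}$ is achievable on graph classes where a minimum disjoint-path cover can be found in polynomial time. Their proofs rest on a classification of the blocks of a schedule. We derive all three results without it, from the observation that two first sub-tasks do not fit into one delay. On the same graph classes, the shorter argument uses one algorithm instead of two and gives a ratio below $\frac43$. A few more lines lower this to $\frac65$.
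\end{abstract}

\section{Introduction}

A sonar measurement needs the processor twice: once to emit a pulse and once, a fixed time later, to record the echo. Shapiro \cite{Shapiro} called such a pair of operations a coupled-task. The processor may serve a second sensor while it waits, provided that the two signals do not interfere. Simonin, Darties, Giroudeau and K\"onig \cite{SDGK} modelled this restriction by a compatibility graph. They established hardness and approximation results for identical tasks whose delay equals their total processing time. The purpose of this paper is to prove these results more simply.

\subsection{Notations}

Throughout, $a>b>0$ are integers and $s=a+b$. The compatibility graph $G_c$ has the tasks $A_1,\dots,A_n$ as its vertices, and adjacent tasks are called \emph{compatible}.
\begin{itemize}
\item A \emph{cover} is a family of vertex-disjoint paths of $G_c$ containing every vertex. A path may be a single vertex, and need not be induced.
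\item $\pi$ is the least number of paths in a cover.
\item $\nu$ is the number of edges in a maximum matching of $G_c$.
\end{itemize}
A task $A_i$ that starts at time $t_i$ has the \emph{window} $[t_i,t_i+2s)$. This window consists of the first sub-task $a_i$, of length $a$, then the \emph{gap}, of length $s$, and then the second sub-task $b_i$, of length $b$.

\subsection{Main problem formulation}

A \emph{schedule} assigns integer starting times $t_i\ge0$ so that the $2n$ sub-tasks are pairwise disjoint, and so that a sub-task of one task runs in the gap of another only if the two tasks are compatible. Its length is $\Cmax=\max_i t_i+2s$. The problem
\[
\Pi\;=\;1\mid \text{coupled-task},\ (a_i=a,\ b_i=b,\ L_i=a+b),\ G_c\mid \Cmax
\]
asks for a schedule of minimum length $\Copt$.

Its graph formulation in \cite{SDGK} is \textsc{Minimum Schedule-Linked Disjoint-Path Cover} (\SLDPC). This asks for a cover $\cP$ minimizing
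\[
\cost(\cP)=ns+\sum_{p\in\cP}w(p),\qquad
w(p)=\begin{cases}a&\text{if $p$ is a single edge,}\\ s&\text{otherwise.}\end{cases}
\]
Thus a path $p$ with $k$ vertices contributes $ks+w(p)$ to the cost.

\subsection{Related work}

The simplest earlier proofs known to us are those of \cite{SDGK}. They decompose a schedule into blocks that correspond to paths, and they determine the idle time of three kinds of block. The optimality of these idle times is left to the reader there. Table~\ref{tab} lists the further steps. The hardness reduction is reused in \cite{GKDS} to obtain a conditional lower bound on the running time.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{2.6cm}p{7.3cm}p{5.2cm}@{}}
\toprule
\textbf{Result}&\textbf{Argument in \cite{SDGK}}&\textbf{Argument here}\\
\midrule
$\NP$-hardness & Classify the blocks, then distinguish cases by the number of paths of each kind & Find $a$ idle units in the last gap of every block\\
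General graphs & Describe an optimum by four parameters, extract a matching, treat the worst parity, and maximize a quotient & Group the tasks by $\lfloor t_i/(2s)\rfloor$\\
Graphs with a computable minimum cover & Analyse a second algorithm, combine it with the first, and solve a quadratic equation & Reuse the inequality from the hardness proof\\
\bottomrule
\end{tabular}
\caption{The two sets of proofs.}\label{tab}
\end{table}

The reduction from \textsc{Hamiltonian Path}, the schedules of Lemma~\ref{lem:build} and both algorithms below are taken from \cite{SDGK}. Our contribution is the analysis, whose ingredients also have precedents. The bound $n-\nu$ on the number of time slots is classical for unit jobs on two processors \cite{FKN,BC}. Rounding starting times down is a standard device; see for instance \cite[Lemma~4.1]{BKS}. Cutting a schedule into paths also appears for two-machine flow shops with conflicts; see \cite{Cai}, where it is credited to Tellache and Boudhar.

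\subsection{Contribution and organization of this paper}

We show directly that every schedule satisfies
\[
\Cmax\ \ge\ ns+a\pi
\qquad\text{and}\qquad
\Cmax\ \ge\ 2s(n-\nu).
\]
The first inequality gives the hardness theorem of \cite{SDGK}, for every fixed pair $a>b>0$ (Section~\ref{sec:hard}). The second gives the ratio $\frac{3a+2b}{2a+2b}$ on all graphs, by a proof that never decomposes an optimum into paths (Section~\ref{sec:match}). The first also gives a ratio below $\frac43<\frac{1+\sqrt3}{2}$ whenever a minimum cover is available (Section~\ref{sec:top}).

Each theorem is proved for both $\Pi$ and \SLDPC. The only outside facts used are that \textsc{Hamiltonian Path} is $\NP$-complete \cite{GJ} and that a maximum matching can be computed in polynomial time \cite{Edmonds}. The exact equivalence of the two problems is not needed for the theorems. We prove it separately at the end, and use it to replace $\frac43$ by $\frac65$. We do not revisit the side results of \cite{SDGK} on $a=b$ and on delays shorter than $a+b$.

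\section{Computational complexity}\label{sec:hard}

\subsection{Between schedules and covers}

Both lower bounds come from the following observation.

\begin{lemma}\label{lem:one}
In any schedule, at most one other task starts in the window of a task $A_i$. If $A_j$ does, then $a_j$ lies in the gap of $A_i$, and so the two tasks are compatible.
\end{lemma}

\begin{proof}
A sub-task $a_j$ that starts in the window of $A_i$ and meets neither $a_i$ nor $b_i$ must lie between them. The gap has length $a+b<2a$, so it cannot hold two such sub-tasks.
\end{proof}

In the other direction we need only two explicit patterns.

\begin{lemma}\label{lem:build}
A cover $\cP$ can be turned in polynomial time into a schedule of length $\cost(\cP)$.
\end{lemma}

\begin{proof}
Execute the paths one after another. For a single edge, start the two tasks at times $0$ and $a$. The sub-tasks occupy $[0,a)$, $[a,2a)$, $[2s-b,2s)$ and $[2s+a-b,2s+a)$. These intervals are disjoint, and the time taken is $2s+a$.

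For any other path, start its $k$ tasks in path order at times $0,s,\dots,(k-1)s$. Divide time into slots of length $s$. Each task uses the first $a$ units of its own slot and the last $b$ units of the next one. Hence the sub-tasks are disjoint, only neighbours on the path have overlapping windows, and the time taken is $ks+s$.
\end{proof}

In particular, every cover costs at least $\Copt$. Therefore \emph{a cover of cost at most $r\,\Copt$ is an $r$-approximation for both $\Pi$ and} \SLDPC.

\subsection{Idle time and hardness}

\begin{lemma}\label{lem:idle}
Every schedule satisfies $\Cmax\ge ns+a\pi$.
\end{lemma}

\begin{proof}
Number the tasks so that $t_1<\dots<t_n$. Call a task \emph{final} if no other task starts in its window. If $A_i$ is not final, then $A_{i+1}$ starts in its window and is compatible with it by Lemma~\ref{lem:one}. So cutting the list after each final task gives a cover. There are thus at least $\pi$ final tasks, and their windows are pairwise disjoint.

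Let $A_i$ be final. All later tasks start after its window. The tasks before $A_{i-1}$ have finished by time $t_i$, by Lemma~\ref{lem:one}, and so has $a_{i-1}$. The only sub-task that can meet the gap of $A_i$ is therefore $b_{i-1}$ (none if $i=1$). Hence the processor is idle for at least $s-b=a$ units of this gap. Adding these idle periods to the total processing time $ns$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:hard}
For all fixed integers $a>b>0$, the decision versions of $\Pi$ and \textup{\SLDPC} are $\NP$-complete.
\end{theorem}

\begin{proof}
A list of starting times, or a cover, is a certificate that can be checked in polynomial time. Take an instance of \textsc{Hamiltonian Path} as $G_c$, with the threshold $(n+1)s$. If $\pi=1$, some cover meets the threshold, and by Lemma~\ref{lem:build} so does some schedule. If $\pi\ge2$, Lemma~\ref{lem:idle} gives $\Copt\ge ns+2a>(n+1)s$, so no schedule and no cover meets it.
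\end{proof}

\section{Approximation algorithm for \SLDPC}\label{sec:match}

The algorithm computes a maximum matching of $G_c$. It returns the cover $\cP_M$ formed by the $\nu$ matched edges and the $n-2\nu$ unmatched vertices. This cover has $n-\nu$ paths, and we show that every schedule spends at least $2s$ time units for each of them.

\begin{lemma}\label{lem:grid}
Every schedule satisfies $\Cmax\ge 2s(n-\nu)$.
\end{lemma}

\begin{proof}
Group the tasks by the value of $\lfloor t_i/(2s)\rfloor$. Since $0\le t_i\le\Cmax-2s$, there are at most $\Cmax/(2s)$ groups. All tasks of a group start in the window of its earliest member, so by Lemma~\ref{lem:one} each group is a single task or a compatible pair. The pairs form a matching, so there are at least $n-\nu$ groups.
\end{proof}

\begin{theorem}\label{thm:match}
For $a>b>0$ and arbitrary $G_c$, the matching algorithm is a polynomial-time approximation algorithm for $\Pi$ and \textup{\SLDPC} with ratio $\frac{3a+2b}{2a+2b}\in\left(\frac54,\frac32\right)$.
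\end{theorem}

\begin{proof}
Each path of $\cP_M$ contributes at most $2s+a$ to the cost. By Lemma~\ref{lem:grid},
\[
\cost(\cP_M)\ \le\ (2s+a)(n-\nu)\ \le\ \frac{2s+a}{2s}\,\Copt\ =\ \frac{3a+2b}{2a+2b}\,\Copt.\qedhere
\]
\end{proof}

\begin{remark}
No smaller ratio holds for this algorithm. If $G_c$ is a path on $2q$ vertices, then $\cost(\cP_M)=q(2s+a)$ while $\Copt\le(2q+1)s$, and $q$ may be arbitrarily large.
\end{remark}

\section{Instances with particular topologies}\label{sec:top}

The problem \textsc{Minimum Disjoint-Path Cover} (\DPC) asks for a cover with $\pi$ paths. It can be solved in polynomial time on trees \cite{Kundu}, on interval graphs \cite{AP}, and on several other classes listed in \cite{SDGK}.

\subsection{From \DPC\ to \SLDPC}

\begin{theorem}\label{thm:dpc}
Let $a>b>0$ and $\rho\ge1$. Every cover $\cP$ with at most $\rho\pi$ paths satisfies
\[
\cost(\cP)\ \le\ \frac{(1+\rho)(a+b)}{2a+b}\,\Copt .
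\]
In particular, on any graph class where \textup{\DPC} can be solved in polynomial time, $\Pi$ and \textup{\SLDPC} can be approximated in polynomial time within $\frac{2a+2b}{2a+b}<\frac43<\frac{1+\sqrt3}{2}$.
\end{theorem}

\begin{proof}
By the definition of the cost and by Lemma~\ref{lem:idle},
\[
\frac{\cost(\cP)}{\Copt}\ \le\ \frac{ns+\rho s\pi}{ns+a\pi}\ \le\ \frac{s+\rho s}{s+a}.
\]
The last step uses $\pi\le n$: the middle expression increases with $\pi$ because $\rho s>a$. For the second statement take $\rho=1$ and use $b<a$.
\end{proof}

Since $1+\rho\le2\rho$ and $2a+b>2a$, Theorem~\ref{thm:dpc} also implies the ratio $\rho\,\frac{a+b}{a}$ that \cite{SDGK} obtains from a $\rho$-approximation for \DPC. This completes the proofs of the three results.

\subsection{Exact equivalence and a sharper ratio}

The equivalence of $\Pi$ and \SLDPC, stated in \cite{SDGK}, also follows from Lemma~\ref{lem:one}.

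\begin{proposition}\label{prop}
For $a>b>0$, the minimum cost of a cover equals $\Copt$. Moreover, every cover with $\pi$ paths costs at most $\frac{3a+3b}{3a+2b}\,\Copt<\frac65\,\Copt$.
\end{proposition}

\begin{proof}
Cut an optimal schedule into paths as in the proof of Lemma~\ref{lem:idle}, and call the resulting cover $\cP^*$. Different paths occupy disjoint time intervals. Within a path, Lemma~\ref{lem:one} gives $a\le t_{i+1}-t_i\le s$ and $t_{i+2}-t_i\ge2s$. So a single task takes time $2s$, and a single edge takes at least $2s+a$. In a path with $k\ge3$ tasks all the differences $t_{i+1}-t_i$ must equal $s$, so it takes time $ks+s$. Hence $\cost(\cP^*)\le\Copt$, and Lemma~\ref{lem:build} gives the first statement.

Suppose that $e$ of the paths of $\cP^*$ are single edges. Then $n\ge2e$ and $|\cP^*|\ge e$, so $e\le(n+|\cP^*|)/3$ and
\[
\Copt=(n+|\cP^*|)\,s-be\ \ge\ (n+|\cP^*|)\Bigl(s-\frac b3\Bigr)\ \ge\ (n+\pi)\,\frac{3a+2b}{3}.
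\]
A cover with $\pi$ paths costs at most $(n+\pi)(a+b)$, which gives the second statement.
\end{proof}

\section{Conclusion}

For identical coupled-tasks with $a>b>0$ and delay $a+b$, the hardness and approximation results of \cite{SDGK} follow from the fact that a gap holds at most one first sub-task. Counting idle time gives hardness and the path-cover guarantee, and grouping the starting times gives the matching guarantee. The analysis of the matching algorithm is tight. We do not claim the same for the ratio in Proposition~\ref{prop}, and we leave open the exact worst case of a cover with the fewest paths.

\end{document}
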